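# Three Buffers and One Descent Inequality: A Short Convergence Proof for Step-Ahead Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-ahead error feedback (SAEF), due to Xu, Huo and Huang, is a distributed form of momentum SGD in which both the workers and the server compress their messages. Its non-convex guarantees were derived from five lemmas and three separate descent arguments. We obtain all of them from a single inequality, in about one page. The proof treats momentum as one more error feedback buffer and measures every sequence in one norm over the whole run. A two-line estimate then controls the momentum, the worker errors and the server error. The assumptions and learning rate ranges are those of the original analysis, and no constant gets worse. The proof also covers error averaging, which the original theory leaves out.

## 1 Introduction

Compressing gradients lowers the communication cost of distributed training. Error feedback limits the damage by storing what the compressor discards and sending it later (Seide et al. 2014; Karimireddy et al. 2019). In SAEF (Xu, Huo and Huang 2021, cited below as XHH), each worker also subtracts its stored error from the model before evaluating its gradient.

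The main result of XHH is a convergence guarantee for SAEF on smooth non-convex objectives. It comes in three parts: Theorems 1 and 2 without momentum, and Theorem 3 with momentum. The proof unrolls recursions for the squared momentum and the squared errors, and optimizes two parameters in Young's inequality. It estimates the spread of the worker errors by a variance calculation, and the momentum drift by a double sum. It then runs one descent argument per theorem.

We keep the standard starting point, which is the smoothness inequality along an auxiliary sequence, and replace the rest. Our contributions are the following.

- We view momentum, worker compression and server compression as three instances of one object, bounded by one lemma. No recursion is unrolled, no parameter is optimized, and nothing is needed about correlations between worker errors.
- We use one descent argument for both the true and the auxiliary iterates, with or without momentum.
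- We recover all three theorems with equal or smaller constants. This includes the leading constant stated in Theorem 2 of XHH, which the original derivation misses by a factor of two.

## 2 Step-Ahead Error Feedback

The goal is to minimize $F(x)=\mathbb E_\xi f(x;\xi)$ over $\mathbb R^d$ using $K$ workers. Fix a learning rate $\eta>0$, a momentum constant $\mu\in[0,1)$ and a compressor $\mathcal C$. We write $|\cdot|$ for the Euclidean norm and $\bar v=\frac1K\sum_k v^{(k)}$ for the average over workers.

The momenta $m_t^{(k)}$, the worker errors $e_t^{(k)}$ and the server error $s_t$ start at zero. For $t=0,\dots,T-1$, SAEF computes

$$
\begin{aligned}
y_t^{(k)}&=x_t-e_t^{(k)}, & g_t^{(k)}&=\nabla f(y_t^{(k)};\xi_t^{(k)}),\\
m_{t+1}^{(k)}&=\mu m_t^{(k)}+g_t^{(k)},\\
c_t^{(k)}&=\mathcal C\big(e_t^{(k)}+\eta m_{t+1}^{(k)}\big), & e_{t+1}^{(k)}&=e_t^{(k)}+\eta m_{t+1}^{(k)}-c_t^{(k)},\\
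x_{t+1}&=x_t-\mathcal C(s_t+\bar c_t), & s_{t+1}&=s_t+\bar c_t-\mathcal C(s_t+\bar c_t).
\end{aligned}
\tag{1}
$$

This is Algorithm 1 of XHH in the form they analyze, without error averaging. They write $x^{(k)}_{t+1/2}$ for $y_t^{(k)}$ and $e_t$ for $s_t$. Their auxiliary iterate is $\tilde x_t=x_t-s_t-\bar e_t$.

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz, and $F\ge F^*>-\infty$.

**Assumption 2 (Bounded variance).** Given the samples drawn before iteration $t$, the vectors $g_t^{(1)},\dots,g_t^{(K)}$ are independent with means $\nabla F(y_t^{(k)})$. Moreover, $\mathbb E|g_t^{(k)}-\nabla F(y_t^{(k)})|^2\le\sigma^2$.

**Assumption 3 (Bounded gradient).** $|\nabla F(y_t^{(k)})|\le M$. Hence $\mathbb E|g_t^{(k)}|^2\le G^2:=M^2+\sigma^2$.

**Assumption 4 (Compressor).** For some $\delta\in(0,1]$ and all $v$, we have $|\mathcal C(v)-v|\le q|v|$, where $q:=\sqrt{1-\delta}$.

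These are the hypotheses as XHH use them. They display Assumptions 2 and 3 at $x_t$ but apply them at $y_t^{(k)}$, and they invoke unbiasedness and independent sampling inside their proofs.

**What has to be proved?** Put

$$
\gamma=\frac{\eta}{1-\mu},\qquad h=\gamma L,\qquad \theta=\frac{\mu h}{1-\mu},\qquad \alpha=1-h-2\theta^2,
$$

$$
A=\frac{F(x_0)-F^*}{\gamma T},\qquad V=\frac{\sigma^2}{K},\qquad r=\frac{q\gamma G}{1-q},\qquad C=\frac{2(1+\delta)(2-\delta)}{(1-q)^2}+\frac{1+\delta}{\delta}.
$$

The constants $\alpha$ and $C$ are those of XHH. With minima over $0\le t<T$, their Theorems 1 and 2 state that, for $\mu=0$,

$$
\min_t\mathbb E|\nabla F(\tilde x_t)|^2\le\frac{4A+2hV+4(1+h)CL^2r^2}{3-4h}\qquad\text{if }h<\tfrac34, \tag{2}
$$

$$
\min_t\mathbb E|\nabla F(x_t)|^2\le\frac{4A+4hV+8CL^2r^2}{3-2h}+2L^2r^2\qquad\text{if }h<\tfrac32. \tag{3}
$$

Their Theorem 3 states that, whenever $\alpha>0$,

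$$
\min_t\mathbb E|\nabla F(u_t)|^2\le\frac{4A+2(h+2\theta^2)V+4CL^2r^2}{\alpha}+
\begin{cases}2L^2r^2,&u=x,\\ 2CL^2r^2,&u=\tilde x.\end{cases} \tag{4}
$$

## 3 Removing the Recursions

### 3.1 Momentum as Error Feedback

For $\lambda\in[0,1)$, call a sequence $w$ a **$\lambda$-buffer with input $v$** if

$$
w_0=0,\qquad |w_{t+1}|\le\lambda\,|w_t+v_t|. \tag{5}
$$

When the sequences carry a worker index, we require (5) for each worker. The **output** of the buffer is the part it does not keep, namely $w_t+v_t-w_{t+1}$.

Both compression errors are $q$-buffers by Assumption 4. The rescaled momentum $p_t^{(k)}=\gamma\mu\, m_t^{(k)}$ is a buffer too. Indeed $p_t+\gamma g_t=\gamma m_{t+1}$, so

$$
p_{t+1}=\mu\,(p_t+\gamma g_t),\qquad \eta m_{t+1}=(1-\mu)(p_t+\gamma g_t). \tag{6}
$$

Thus momentum is error feedback for the compressor $v\mapsto(1-\mu)v$, and SAEF is three buffers in series:

| Buffer | $\lambda$ | Input | Output |
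|---|---|---|---|
| momentum $p_t$ | $\mu$ | $\gamma g_t$ | $\eta m_{t+1}$ |
| worker error $e_t$ | $q$ | $\eta m_{t+1}$ | $c_t$ |
| server error $s_t$ | $q$ | $\bar c_t$ | $x_t-x_{t+1}$ |

Each buffer changes by its input minus its output. Average over workers and add the three rows: the total $\bar p_t+\bar e_t+s_t$ changes by $\gamma\bar g_t-(x_t-x_{t+1})$. Therefore $z_t:=x_t-s_t-\bar e_t-\bar p_t=\tilde x_t-\bar p_t$ satisfies

$$
z_0=x_0,\qquad z_{t+1}=z_t-\gamma\bar g_t. \tag{7}
$$

### 3.2 A Norm for the Whole Run

For random arrays $v=(v_t^{(k)})$ and $w=(w_t^{(k)})$, define

$$
\langle v,w\rangle=\frac1{KT}\sum_{t=0}^{T-1}\sum_{k=1}^K\mathbb E\big[v_t^{(k)}\cdot w_t^{(k)}\big],\qquad \|v\|^2=\langle v,v\rangle .
$$

A sequence without a worker index is regarded as constant in $k$, and $\nabla F$ acts entry by entry. Every array in (1) is square integrable, because $\|g\|\le G$ and $|\mathcal C(v)|\le(1+q)|v|$. Pythagoras' theorem and Assumption 1 give

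$$
\|\bar v\|^2+\|v-\bar v\|^2=\|v\|^2,\qquad \|\nabla F(v)-\nabla F(w)\|\le L\|v-w\|. \tag{8}
$$

**Why this norm?** It controls the quantity we want, since $\min_t\mathbb E|\nabla F(u_t)|^2\le\|\nabla F(u)\|^2$. Also, delaying a sequence by one step and inserting a zero at the start cannot increase its norm. The recursion (5) therefore becomes a single linear inequality between norms.

## 4 Theoretical Analysis

Assumptions 1–4 are in force throughout. All proofs are in the Appendix.

**Lemma 1.** *A square-integrable $\lambda$-buffer $w$ with input $v$ satisfies*

$$
\|w+v\|\le\frac{\|v\|}{1-\lambda},\qquad \|w\|\le\frac{\lambda\|v\|}{1-\lambda}.
$$

Applying this to the rows of the table gives every error estimate we need.

**Lemma 2.** *We have $L\|\bar p\|\le\theta\|\bar g\|$. Moreover, for $u\in\{\tilde x,x\}$,*

$$
L\big(\|u-\tilde x\|+\|u-y\|\big)\le\varepsilon_u,\qquad\text{where}\quad \varepsilon_{\tilde x}=\frac{2Lr}{1-q},\quad \varepsilon_x=\varepsilon_{\tilde x}+Lr .
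$$

The descent argument produces an inner product of gradients at $\tilde x$ and at $y$, whereas we want the norm of the gradient at $u$. The next fact converts one into the other.

**Lemma 3.** *In a real inner product space, let $\|v-a\|+\|v-b\|\le\varepsilon$. Then there is a number $P\ge\max(\|v\|,\|b\|)$ with $4\langle a,b\rangle\ge3P^2-4\varepsilon^2$.*

All convergence bounds follow from one inequality.

**Proposition 1.** *For each $u\in\{\tilde x,x\}$ there is a number $P\ge\|\nabla F(u)\|$ such that*

$$
(3-2h)P^2\le4A+2hV+4\varepsilon_u^2+4\theta P\sqrt{P^2+V}. \tag{9}
$$

To compare with XHH, note that $(1+\delta)(2-\delta)\ge2$ and $(1+\delta)/\delta\ge2$ on $(0,1]$. Hence $C\ge4/(1-q)^2+2$, which gives

$$
\varepsilon_{\tilde x}^2\le CL^2r^2,\qquad \varepsilon_x^2\le2\varepsilon_{\tilde x}^2+2L^2r^2\le2CL^2r^2. \tag{10}
$$

### 4.1 SAEF-SGD

**Theorem 1.** *Let $\mu=0$ and $h=\eta L<\frac32$. For $u\in\{\tilde x,x\}$,*

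$$
\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla F(u_t)|^2\le\frac{4A+2hV+4\varepsilon_u^2}{3-2h}.
$$

*In particular, (2) and (3) hold.*

The original derivation of (3) ends by setting $\rho=\frac12$ in the term $2A/(1-\frac\rho2-\frac h2)$. This gives $8A/(3-2h)$, twice what is stated. Theorem 1 shows that the stated bound is nevertheless true.

**Corollary 1.** *In Theorem 1, the compression term $4\varepsilon_x^2/(3-2h)$ is at most half of*

$$
\frac{32(1-\delta)}{\delta^2}\Big(1+\frac{16}{\delta^2}\Big)\frac{\eta^2L^2G^2}{3-2\eta L},
$$

*the term of Zheng, Huang and Kwok (2019) that XHH use for comparison in their Corollary 1.*

### 4.2 SAEF-SGD with Momentum

**Theorem 2.** *Let $\mu\in[0,1)$ and $\alpha>0$. For $u\in\{\tilde x,x\}$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla F(u_t)|^2\le\frac{2A+(h+2\theta^2)V+2\varepsilon_u^2}{\alpha}.
$$

*In particular, (4) holds, even with its terms in $A$ and $V$ halved and its last term deleted.*

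**Corollary 2.** *Fix $\mu$, $\delta$ and $\eta_0>0$, and let $\eta=\eta_0\sqrt{K/T}$. As $T\to\infty$ with $T\ge K^3$, we have $\min_t\mathbb E|\nabla F(x_t)|^2=\mathcal O(1/\sqrt{KT})$.*

**What about error averaging?** XHH also allow every $e_t^{(k)}$ to be replaced by $\bar e_t$ at the start of selected iterations. Let $e_t^{(k)}$ denote the value after any such replacement. Averaging preserves $\bar e_t$, so (7) still holds. It does not increase $\sum_k|e_t^{(k)}|^2$, so the square of (5), summed over workers, also still holds. The proof of Lemma 1 uses (5) only in that form. Both theorems are therefore valid for every averaging schedule.

**What about ordinary error feedback?** If gradients are evaluated at $y=x$, the left side of the second bound in Lemma 2 equals $L\|s+\bar e\|$ for either choice of $u$. By (11) below, this is at most $\varepsilon_{\tilde x}$, so both theorems hold again. Corollary 1 thus compares two analyses and does not show that stepping ahead helps.

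## 5 Related Works

The closest work is XHH. The algorithm, the target bounds and the sequences $\tilde x_t$ and $z_t$ all come from there. Running the descent argument on an error-corrected iterate is the method of Stich, Cordonnier and Jaggi (2018) and Karimireddy et al. (2019), which builds on the perturbed iterates of Mania et al. (2017). Stich and Karimireddy (2020) develop it into a general framework and bound the errors in a sum over time. Tang et al. (2019) and Zheng, Huang and Kwok (2019) treat compression in both directions. The shift that turns momentum into a plain gradient step is also standard (Yang, Lin and Li 2016; Yu, Jin and Yang 2019).

Lemma 1 is an elementary small-gain estimate in the sense of Zames (1966). Nedić, Olshevsky and Shi (2017) used such estimates on norms of whole sequences in decentralized optimization. Unsquared triangle inequalities for error buffers, unrolled in time, appear in Bystrov et al. (2026) and Moayedikia (2026). Xu and Huang (2022) observe that error feedback with a scalar compressor produces an exponential average of iterates, and (6) is the analogous observation for gradients. What we add is the use of one gain estimate for all three stages, together with Lemma 3, which merges the descent arguments without loss in the constants.

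Later results on stepping ahead concern other settings. Xu and Huang (2022) assume an additive compressor. Redie, Arablouei and Werner (2026) allow local steps and heterogeneous data, but analyze an algorithm with neither momentum nor server compression. We know of no proof of (2)–(4) besides the original one and the one given here.

## 6 Conclusion

SAEF is a plain stochastic gradient step passed through three buffers. One estimate in a norm over the whole run bounds all three, and one descent inequality then yields the convergence theorems of XHH with equal or better constants. As in their analysis, the learning rate is constant and the gradients are assumed bounded.

## Appendix A: Lemmas

**Proof of Lemma 1.** Square (5), take expectations, and sum over $t$ and $k$. Since $w_0=0$, this gives $\|w\|\le\lambda\|w+v\|$. The triangle inequality then gives $\|w+v\|\le\lambda\|w+v\|+\|v\|$, and both claims follow. ∎

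**Proof of Lemma 2.** We apply Lemma 1 to each stage.

*Momentum.* By (6), $\bar p$ is a $\mu$-buffer with input $\gamma\bar g$, so $L\|\bar p\|\le\frac{\mu\gamma L}{1-\mu}\|\bar g\|=\theta\|\bar g\|$. Also by (6), the output of $p$ has norm $(1-\mu)\|p+\gamma g\|\le\gamma\|g\|\le\gamma G$.

*Workers.* The input of $e$ thus has norm at most $\gamma G$. Hence $\|e\|\le r$, and the array being compressed has norm at most $\gamma G/(1-q)$. Since $|\mathcal C(v)|\le(1+q)|v|$, we get $\|\bar c\|\le\|c\|\le\frac{1+q}{1-q}\gamma G$.

*Server.* It follows that $\|s\|\le\frac q{1-q}\|\bar c\|\le\frac{1+q}{1-q}r$. Altogether,

$$
L\big(\|s\|+\|e\|\big)\le\frac{2Lr}{1-q}=\varepsilon_{\tilde x}. \tag{11}
$$

Finally, (8) gives

$$
\|\tilde x-y\|=\|s-(e-\bar e)\|\le\|s\|+\|e\|,\qquad
\|x-\tilde x\|+\|x-y\|=\|s+\bar e\|+\|e\|\le\|s\|+2\|e\| .
$$

With (11) and $\|e\|\le r$, these are the claims for $u=\tilde x$ and $u=x$. ∎

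**Proof of Lemma 3.** Take $P=\frac12(\|a+b\|+\varepsilon)$, and note that $\|a-b\|\le\varepsilon$. The identities $2v=(a+b)+(v-a)+(v-b)$ and $2b=(a+b)+(b-a)$ give $\|v\|\le P$ and $\|b\|\le P$. Moreover,

$$
4\langle a,b\rangle=\|a+b\|^2-\|a-b\|^2\ge(2P-\varepsilon)^2-\varepsilon^2=3P^2-4\varepsilon^2+(P-2\varepsilon)^2. \qquad ∎
$$

## Appendix B: The Descent Inequality

**Proof of Proposition 1.** Let $a=\nabla F(\tilde x)$ and $b=\overline{\nabla F(y)}$. By (8) and Lemma 2,

$$
\|\nabla F(u)-a\|+\|\nabla F(u)-b\|\le L\|u-\tilde x\|+L\|u-y\|\le\varepsilon_u .
$$

Lemma 3 provides $P\ge\max(\|\nabla F(u)\|,\|b\|)$ with $3P^2-4\varepsilon_u^2\le4\langle a,b\rangle$.

Given the samples before iteration $t$, the point $z_t$ is fixed and $\bar g_t$ has mean $b_t$. Assumption 2 therefore gives

$$
\langle\nabla F(z),\bar g\rangle=\langle\nabla F(z),b\rangle,\qquad \|\bar g\|^2\le\|b\|^2+V\le P^2+V .
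$$

By smoothness and (7),

$$
F(z_{t+1})\le F(z_t)-\gamma\,\nabla F(z_t)\cdot\bar g_t+\tfrac12L\gamma^2|\bar g_t|^2 .
$$

Take expectations, sum over $t<T$, use $F(z_T)\ge F^*$, and divide by $\gamma T$. The result is $\langle\nabla F(z),b\rangle\le A+\frac h2(P^2+V)$.

Since $\tilde x-z=\bar p$, Lemma 2 gives $\|a-\nabla F(z)\|\le\theta\|\bar g\|\le\theta\sqrt{P^2+V}$. By Cauchy–Schwarz,

$$
3P^2-4\varepsilon_u^2\le4\langle\nabla F(z),b\rangle+4\langle a-\nabla F(z),b\rangle\le4A+2h(P^2+V)+4\theta P\sqrt{P^2+V},
$$

which is (9). ∎

## Appendix C: Convergence of SAEF-SGD

**Proof of Theorem 1.** Here $\theta=0$, so dividing (9) by $3-2h$ gives the bound. Inserting (10) gives (3) for $u=x$. For $u=\tilde x$ it gives (2), because $3-2h\ge3-4h>0$ when $h<\frac34$. ∎

**Proof of Corollary 1.** We have $1/(1-q)=(1+q)/\delta$ and $(3-q)(1+q)\le4$. Hence

$$
\varepsilon_x=\frac{(3-q)(1+q)^2q}{\delta^2}\,\eta LG\le\frac{8q}{\delta^2}\,\eta LG .
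$$

Thus $4\varepsilon_x^2\le256(1-\delta)\eta^2L^2G^2/\delta^4$, and $256$ is half of $32\cdot16$. ∎

## Appendix D: Convergence of SAEF-SGD with Momentum

**Proof of Theorem 2.** In (9), use $4\theta P\sqrt{P^2+V}\le P^2+4\theta^2(P^2+V)$. This yields

$$
2\alpha P^2\le4A+2(h+2\theta^2)V+4\varepsilon_u^2 .
$$

Divide by $2\alpha$. By (10), $2\varepsilon_u^2\le4CL^2r^2$ for both choices of $u$, so (4) follows. ∎

**Proof of Corollary 2.** The condition $T\ge K^3$ gives $\eta\le\eta_0T^{-1/3}$, so $\alpha\ge\frac12$ for large $T$. The terms $A$ and $(h+2\theta^2)V$ are then $\mathcal O(1/\sqrt{KT})$. Also $\varepsilon_x^2=\mathcal O(K/T)$ and $K/T\le1/\sqrt{KT}$. Theorem 2 gives the claim. ∎
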